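# A Short Stability Proof for Gaussian Process based Tracking Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Process can compensate the unknown part of an Euler-Lagrange system through its mean and schedule the feedback gains through its variance. The main theorem of Beckers, Kulić and Hirche states that the tracking error is then ultimately bounded with any prescribed probability. Its proof combines an information-theoretic concentration bound, a Lyapunov estimate with three coupled parameters and two external stability theorems.

This article gives a direct proof from the Cauchy-Schwarz inequality, Markov's inequality and one differentiation. Nothing has to be tuned, and the radius does not depend on the initial error. For the squared exponential covariance function, the original assumptions suffice. For arbitrary covariance functions, the printed statement is false. The same proof covers them under a two-part condition, and counterexamples show that neither part can be dropped.

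## 1 Introduction

Computed torque control (CTC) cancels the modeled dynamics of an Euler-Lagrange (EL) system and leaves the rest to a PD feedback. The tracking error then behaves like a damped mechanical system driven by the model error. Beckers, Kulić and Hirche [1] reduce this driving force by Gaussian Process regression (GPR) and let the gains vary with the predicted variance. Their main theorem, named CTC-GPR, asserts that with probability at least $\delta$ the tracking error enters a ball and stays there.

The proof in [1], like that in its conference version [2], bounds the model error by the theorem of Srinivas et al. [3]. It adds to the energy a cross term with a small constant weight, which leaves a cubic term in the derivative. The conclusion is then imported from [4,5]. A related controller is analyzed in [6] by matrix analysis and contraction theory, again with coupled parameter restrictions.

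The tools used here are known. Cross terms with a weight of the form $\varepsilon_0/(1+\|e\|)$ go back to Whitcomb, Rizzi and Koditschek [7], see also [8]. Robustness of constant-gain PD control to bounded disturbances is treated in [9]. The potential is that of [1], adapted there from [4]. The deterministic inequality behind Lemma 1 is a standard kernel estimate [10], and a sharper form is given in [11, Lemma 1].

**Contributions:** With a weight that decays like $1/\|e\|$, the cross term grows only linearly and the cubic term disappears. It then suffices to observe that $V\to\infty$ and $\dot V\to-\infty$ for large errors. Neither function has to be definite, and none of [3,4,5] is needed.

The argument also repairs two steps of [1]. That proof bounds the model error on a compact set which it obtains from the boundedness being proved. It also omits a term caused by the motion of the reference. Both steps can be repaired without further hypotheses for the squared exponential covariance function, which is the one used in all simulations of [1]. In general they cannot, as Section 5 shows.

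## 2 Preliminaries and Definitions

The setting, Property 1 and Assumptions 1–4 are those of [1]. Norms are Euclidean for vectors and induced for matrices. The plant is

$$H(q)\ddot q+C(q,\dot q)\dot q+g(q)-f_u(p)=u,\qquad p=(\ddot q,\dot q,q)\in\mathbb R^{3n}.\tag{1}$$

**Assumption 1.** The unknown force $f_u\colon\mathbb R^{3n}\to\mathbb R^n$ is continuous.

### 2.1 Gaussian Process Regression

Each component $f_j$ of a function $f\colon\mathbb R^{3n}\to\mathbb R^n$ is measured at the inputs $p^1,\dots,p^m$. The measurements are

$$Y_j=(f_j(p^l))_{l=1}^m+\sigma_j\zeta_j,$$

where $\zeta_j\in\mathbb R^m$ is standard normal. Inputs and hyperparameters are fixed, so probabilities refer to the noise.

Let $k_j$ be a continuous covariance function (kernel), $K_j$ its Gram matrix and $\mathbf k_j(p)=(k_j(p,p^l))_{l=1}^m$. With $\lambda_j(p)=(K_j+\sigma_j^2I)^{-1}\mathbf k_j(p)$, the predicted mean and variance are

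$$\mu_j(p)=\lambda_j^\top Y_j,\qquad \operatorname{var}_j(p)=k_j(p,p)-\lambda_j^\top\mathbf k_j(p)\le k_j(p,p).\tag{2}$$

A marginal variance is given by the same formula with the omitted input coordinates set to zero. For stationary kernels, this simply deletes those coordinates.

## 3 Gaussian Process Model

The controller uses estimates $\hat H,\hat C,\hat g$. The matrix $\hat H$ is symmetric and $\dot{\hat H}-2\hat C$ is skew-symmetric, so $\dot{\hat H}=\hat C+\hat C^\top$.

**Property 1.** There are $h_1,h_2,k_C>0$ with $h_1I\preceq\hat H(q)\preceq h_2I$ and $\|\hat C(q,v)\|\le k_C\|v\|$. Moreover, $\hat C(q,v)z=\hat C(q,z)v$.

The Gaussian Process is trained on the residual

$$\tilde\tau(p)=(H-\hat H)\ddot q+(C-\hat C)\dot q+g-\hat g-f_u(p).$$

### 3.1 Model error

Write $d(p)=\mu(p)-\tilde\tau(p)$ for the model error.

**Assumption 2.** On every compact subset of $\mathbb R^{3n}$, each $\tilde\tau_j$ has finite norm in the reproducing kernel Hilbert space (RKHS) of $k_j$.

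**Lemma 1.** *Let $S\subset\mathbb R^{3n}$ contain the training inputs, and let $B^2=\sum_j\|\tilde\tau_j\|_{k_j}^2$ be finite, the norms being taken on $S$. For $\delta\in(0,1)$, with probability at least $\delta$,*

$$\|d(p)\|^2\le\Big(B^2+\frac{nm}{1-\delta}\Big)\max_j\operatorname{var}_j(p)\qquad\text{for all }p\in S.\tag{3}$$

*Proof.* Put $\psi_j=\sum_l\lambda_{j,l}\,k_j(\cdot,p^l)-k_j(\cdot,p)$. The reproducing property and (2) give

$$d_j(p)=\langle\tilde\tau_j,\psi_j\rangle_{k_j}+\sigma_j\lambda_j^\top\zeta_j,\qquad \|\psi_j\|_{k_j}^2+\sigma_j^2\|\lambda_j\|^2=\operatorname{var}_j(p).$$

By Cauchy-Schwarz, $d_j(p)^2\le(\|\tilde\tau_j\|_{k_j}^2+\|\zeta_j\|^2)\operatorname{var}_j(p)$. Now sum over $j$. The variable $\sum_j\|\zeta_j\|^2$ does not depend on $p$ and has mean $nm$, so Markov's inequality yields (3). ∎

## 4 Tracking control with GPR

Let $q_d$ be a $C^2$ reference, and put $e=q-q_d$ and $x=(\dot e,e)$.

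**Assumption 3.** $\|q_d\|\le\bar q_d$ and $\|\dot q_d\|\le w$ for some constants $\bar q_d,w$.

**Assumption 4.** Let $s_i(q_i)$ be the marginal variance of $\tilde\tau_i$ given $q_i$. The position gain is

$$K_p(q)=\operatorname{diag}(s_1(q_1),\dots,s_n(q_n))+K_c$$

with a constant matrix $K_c$. The velocity gain $K_d(\dot q,q)$ is a function of the marginal variance given $(\dot q,q)$. Both gains are continuous and symmetric, and there are positive constants with

$$k_{p1}I\preceq K_p\preceq k_{p2}I,\qquad k_{d1}I\preceq K_d\preceq k_{d2}I.$$

Since $K_p$ depends on $q$ rather than on $e$, a moving reference feeds the following power into the loop:

$$\rho=\sum_{i=1}^n\dot q_{d,i}\int_{q_{d,i}}^{q_i}\big(s_i(q_i)-s_i(z)\big)\,dz.\tag{4}$$

This is the term missing in [1]. It satisfies $|\rho|\le w\omega\|e\|$, where $\omega=\max_i(\sup s_i-\inf s_i)$. General kernels require one more assumption.

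**Assumption 5.** The training inputs and the closed-loop values $p(t)$ lie in a set $S$, possibly $\mathbb R^{3n}$, on which

- (i) each $\tilde\tau_j$ has finite RKHS norm and each $k_j(p,p)$ is bounded;
- (ii) $\rho\le a\|e\|+b$ for constants $a,b\ge0$ with $2k_Ca<k_{d1}k_{p1}$.

**Remark 1.** Assumption 5 follows from Assumptions 2–4 in each of these cases, as Appendix A verifies.

- (a) The kernels are squared exponential.
- (b) The kernels are bounded and each $\tilde\tau_j$ lies in its RKHS on $\mathbb R^{3n}$. In addition, either the kernels are stationary and vanish at infinity (Matérn, rational quadratic), or $2k_Cw\omega<k_{d1}k_{p1}$.
- (c) The values $p(t)$ stay in a given compact set, as the proof in [1] presupposes.

In (a) and (b) one has $S=\mathbb R^{3n}$, so nothing is assumed about the trajectory.

**Theorem 1 (CTC-GPR).** *Let Assumptions 1–4 hold. If the kernels are not squared exponential, let Assumption 5 hold as well. Apply to (1) the control*

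$$u=\hat H(q)\ddot q_d+\hat C(q,\dot q)\dot q_d+\hat g(q)+\mu(p)-K_d\dot e-K_pe.\tag{5}$$

*For every $\delta\in(0,1)$ there are $\bar\Delta,r>0$ and a function $T$ such that the following holds with probability at least $\delta$. For all $t_0$ and $\delta_0>0$, every solution with $\|x(t_0)\|<\delta_0$ has model error at most $\bar\Delta$ and satisfies*

$$\|x(t)\|\le r\qquad\text{for all }t\ge t_0+T(\delta_0).\tag{6}$$

*Moreover, $(\ddot e,\dot e,e)$ is bounded for $t\ge t_0$, uniformly over these solutions. Hence $p(t)$ stays in a compact set $\Omega$ exactly when $\ddot q_d$ is bounded.*

The loop (1), (5) is implicit in $\ddot q$, and its solvability is presupposed, as in [1]. All estimates hold for every $C^2$ solution for as long as it exists. In particular, they exclude blow-up in finite time.

The proof rests on one function. Substituting (5) into (1) gives

$$\hat H\ddot e+\hat C\dot e+K_d\dot e+K_pe=d.\tag{7}$$

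Fix any $h\ge h_2$, for instance $h=h_2$, and define

$$V=\tfrac12\dot e^\top\hat H\dot e+U+\varepsilon\,e^\top\hat H\dot e,\qquad \varepsilon=\frac{k_{d1}}{2(h+k_C\|e\|)},\tag{8}$$

$$U=\tfrac12e^\top K_ce+\sum_i\int_{q_{d,i}}^{q_i}(z-q_{d,i})\,s_i(z)\,dz.$$

With $\kappa=k_{d1}/(2k_C)$ we have $\varepsilon\|e\|=\kappa-\varepsilon h/k_C$, and therefore

$$\varepsilon\|e\|\le\kappa,\qquad\varepsilon\|e\|^2\ge\kappa\|e\|-\kappa h/k_C.\tag{9}$$

**Lemma 2.** *With $c_1=\frac12\min\{h_1,k_{p1}\}$ and $c_2=\frac12\max\{h_2,k_{p2}\}$,*

$$c_1\|x\|^2-\kappa h_2\|x\|\le V\le c_2\|x\|^2+\kappa h_2\|x\|=:\bar V(\|x\|).$$

*Proof.* The substitution $z=q_{d,i}+\theta e_i$ gives $U=\int_0^1\theta\,e^\top K_p(q_d+\theta e)e\,d\theta$. So the sum of the first two terms of $V$ lies between $c_1\|x\|^2$ and $c_2\|x\|^2$. By (9), the third has modulus at most $\kappa h_2\|\dot e\|$. ∎

**Lemma 3.** *With $N=k_{d2}+k_Cw$, every solution of (7) satisfies*

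$$\dot V\le-\tfrac12k_{d1}\|\dot e\|^2+\|d\|\|\dot e\|+\rho+\varepsilon\|e\|\big(N\|\dot e\|+\|d\|-k_{p1}\|e\|\big).\tag{10}$$

*Proof.* Differentiating $U$ in both $q$ and $q_d$ gives $\dot U=e^\top K_p\dot e+\rho$. From (7) and $\dot{\hat H}=\hat C+\hat C^\top$ we obtain the energy and momentum balances

$$\frac{d}{dt}\big(\tfrac12\dot e^\top\hat H\dot e+U\big)=-\dot e^\top K_d\dot e+\dot e^\top d+\rho,$$

$$\frac{d}{dt}(\hat H\dot e)=\hat C^\top\dot e-K_d\dot e-K_pe+d.$$

The map $e\mapsto\varepsilon e$ is $C^1$. Its Jacobian is symmetric, with eigenvalue $\varepsilon h/(h+k_C\|e\|)$ along $e$ and $\varepsilon$ orthogonally to $e$. Thus $\|\frac{d}{dt}(\varepsilon e)\|\le\varepsilon\|\dot e\|$. Since $\|\hat C\|\le k_C(\|\dot e\|+w)$, the product rule yields

$$\frac{d}{dt}\big(\varepsilon e^\top\hat H\dot e\big)\le\varepsilon(h_2+k_C\|e\|)\|\dot e\|^2+\varepsilon\|e\|\big(N\|\dot e\|+\|d\|-k_{p1}\|e\|\big).$$

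By (8), the coefficient of $\|\dot e\|^2$ is at most $k_{d1}/2$. Adding the energy balance proves (10). ∎

*Proof of Theorem 1.* By Remark 1(a), Assumption 5 holds in either case. Lemma 1, (2) and Assumption 5(i) provide a constant $\bar\Delta$ such that $\|d\|\le\bar\Delta$ on $S$ with probability at least $\delta$. Work on this event. Inserting (9) and Assumption 5(ii) into (10) gives

$$\dot V\le-\tfrac12k_{d1}\|\dot e\|^2+(\bar\Delta+\kappa N)\|\dot e\|-(\kappa k_{p1}-a)\|e\|+b+\kappa\Big(\bar\Delta+\frac{k_{p1}h}{k_C}\Big).$$

As $a<\kappa k_{p1}$, the right side tends to $-\infty$ when $\|x\|\to\infty$. Choose $r_0>0$ such that it is at most $-1$ for $\|x\|\ge r_0$. By Lemma 2, $\dot V\le-1$ whenever $V\ge\bar V(r_0)$. Hence

$$V(t)\le\max\big\{\bar V(r_0),\ \bar V(\delta_0)-(t-t_0)\big\}\qquad\text{for }t\ge t_0.$$

The lower bound in Lemma 2 now gives (6), with $T=\bar V$ and with $r$ the positive root of $c_1r^2-\kappa h_2r=\bar V(r_0)$. It also bounds $x$ for all $t\ge t_0$, and then (7) bounds $\ddot e$. ∎

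Inequality (10) also gives exponential convergence to an explicit ball. This complement is not needed for the theorem and does not use Assumption 5.

**Proposition 1.** *Take $h\ge h_2$ so large that*

$$\frac{k_{d1}}{2h}\le\min\Big\{\frac{c_1}{h_2},\frac{k_{d1}k_{p1}}{2N^2}\Big\},$$

*and let $\varepsilon_R$ be the value of $\varepsilon$ at $\|e\|=R$. Suppose that for $t\ge t_1$ a solution of (7) satisfies $\|d\|\le\bar\Delta$, $\|e\|\le R$ and $\rho\le\bar\rho+\frac18\varepsilon_Rk_{p1}\|e\|^2$ with $\bar\rho\ge0$. Then*

$$\|x(t)\|^2\le\frac{4c_2}{c_1}\exp\big(-\xi(t-t_1)\big)\|x(t_1)\|^2+\frac{2\varrho}{c_1\xi},$$

*where $\xi=\min\{k_{d1},\varepsilon_Rk_{p1}\}/(16c_2)$ and $\varrho=3\bar\Delta^2/k_{d1}+\bar\rho$.*

*Proof.* The cross term now has modulus at most $\frac12c_1\|x\|^2$, so $\frac12c_1\|x\|^2\le V\le2c_2\|x\|^2$. Young's inequality, the choice of $h$ and $N\ge k_{d1}$ give

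$$\varepsilon N\|e\|\|\dot e\|\le\tfrac12\varepsilon k_{p1}\|e\|^2+\tfrac14k_{d1}\|\dot e\|^2,$$

$$\bar\Delta\big(\|\dot e\|+\varepsilon\|e\|\big)\le\tfrac18k_{d1}\|\dot e\|^2+\tfrac14\varepsilon k_{p1}\|e\|^2+3\bar\Delta^2/k_{d1}.$$

Since $\varepsilon\ge\varepsilon_R$, (10) becomes $\dot V\le-\xi V+\varrho$. Integration finishes the proof. ∎

### 4.1 Design guidelines

Theorem 1 supplies $\bar\Delta$ and $R$ for Proposition 1, and $R=r$ is valid from time $t_0+T(\delta_0)$ on. The value $\bar\rho=w\omega R$ is always admissible. If the $s_i$ are $\ell$-Lipschitz, then $|\rho|\le\frac12w\ell\|e\|^2$. So $\bar\rho=0$ is admissible when $4w\ell\le\varepsilon_Rk_{p1}$. For fixed $R$, the limiting radius is then proportional to $\bar\Delta$.

The constant in (3) is crude for large $m$. Any sharper bound on the model error can replace it, because the rest of the argument is deterministic.

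The theorem can also be applied without circularity when (i) and (ii) are known only on a compact set $S$ containing the training inputs. For bounded $\ddot q_d$, compute $\Omega$ from the constants valid on $S$. If $\Omega$ lies in the interior of $S$, a solution with $p(t_0)\in S$ and $\|x(t_0)\|<\delta_0$ never leaves $S$ on the event of Lemma 1. Indeed, the estimates hold up to a first exit time and would place the exit point in $\Omega$.

## 5 Illustration

Both examples below satisfy Property 1 and Assumptions 1–4. In both, (6) fails with probability one for every choice of $\delta_0$, $r$ and $T$.

### 5.1 Unbounded model error

Let $n=1$, $H=\hat H=1$, $C=\hat C=g=\hat g=0$, $f_u=2\dot q$, $q_d=0$ and $K_d=K_c=1$. Use the single training input $p^1=0$, the noise level $\sigma_1=1$ and either of the kernels

$$k(p,p^*)=\dot q\,\dot q^*,\qquad k(p,p^*)=\tanh(\dot q)\tanh(\dot q^*)\exp(-|\dot q-\dot q^*|).$$

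The first kernel is unbounded, and $\tilde\tau=-2\dot q$ has norm $2$ on $\mathbb R^3$. The second is bounded, and $\tilde\tau$ has finite norm on compact sets. This holds because $\dot q/\tanh\dot q$ is smooth and the exponential kernel generates the Sobolev space $H^1$ on an interval.

In both cases $\mu=0$, $s_1=0$ and $\rho=0$. The closed loop is $\ddot e-\dot e+e=0$, whose nonzero solutions are all unbounded. So Assumption 5(i) cannot be dropped.

### 5.2 Energy supplied by the reference

In this example Assumption 5(i) holds on the whole space and $\ddot q_d$ is bounded. Nevertheless, the solution with zero initial error escapes.

*The plant.* Let $q=(q_1,y)\in\mathbb R\times\mathbb R^2$ and $\theta=3q_1/2$. A prime denotes $d/dq_1$. Let $Q$ be the planar rotation by the angle $q_1$, and set $G=QAQ^\top$ with the symmetric matrix $A$ given by

$$\begin{aligned}A_{11}&=200+28\sin\theta-35\sin2\theta,\\A_{12}&=12-48\cos\theta-15\cos2\theta,\\A_{22}&=200+72\sin\theta+10\sin2\theta.\end{aligned}$$

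Take $H=\hat H=\operatorname{diag}(1,G)$, $g=\hat g=0$ and the associated Coriolis matrix $C=\hat C$, namely

$$C(q,v)z=\Big(-\tfrac12v_y^\top G'z_y,\ \ \tfrac12G'(v_1z_y+z_1v_y)\Big).$$

Property 1 holds because $A$ is smooth, periodic and strictly diagonally dominant with positive diagonal. Let

$$q_d=\big(\tfrac{10}3\sin\tfrac{3t}2,\,0,\,0\big),\qquad K_d=3I,$$

$$K_p=\operatorname{diag}(12+6\cos\theta,\,200,\,200)\quad\text{for }q_1\ge-1.$$

*The trajectory.* For $t\ge1$ put $q_1=t$ and $y=\sqrt t\,Z$, where $Z=(\cos t,\sin t)$. Differentiating $G$ gives

$$Q^\top G'\dot Z=\big(A_{12}'+A_{11}-A_{22},\ A_{22}'+2A_{12}\big)=\big(28\sin\theta,\ 24+12\cos\theta\big).$$

The first component of the left side of (7) is therefore

$$t\big(12+6\cos\theta-\tfrac12\dot Z^\top G'\dot Z\big)+O(1)=O(1).$$

With $c=\frac12(\dot q_1+\dot e_1)=1-\frac52\cos\theta$, the other two components are

$$\sqrt t\,\big(G\ddot Z+cG'\dot Z+3\dot Z+200Z\big)+O(t^{-1/2}).$$

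The bracket vanishes, since its product with $Q^\top$ is

$$\big(-A_{11}+28c\sin\theta+200,\ \ -A_{12}+c(24+12\cos\theta)+3\big)=(0,0).$$

Continue the curve smoothly to $[0,1]$ with $\dot q_1>0$ and $x(0)=0$. Along it, the left side of (7) is a bounded smooth function $F(q_1)$ of $q_1\ge0$. Extend $F$ smoothly so that it vanishes for $q_1\le-1$, and set $f_u=F(q_1)$. Then $\tilde\tau=-F$.

*The Gaussian Process.* Let $\phi=F_1/M$ with $M>\sup|F_1|$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,\infty)$ and to $0$ at $-2$. Put $\gamma=\chi\sqrt{7+6\cos\theta-\phi^2}$ and

$$k_1(p,p^*)=\phi(q_1)\phi(q_1^*)+\gamma(q_1)\gamma(q_1^*),$$

$$k_j(p,p^*)=F_j(q_1)F_j(q_1^*)\qquad(j=2,3).$$

These kernels are bounded, and the $\tilde\tau_j$ have norms at most $M,1,1$ on $\mathbb R^9$. Use $\sigma_j=1$ and one training input with $q_1=-2$, where all kernels vanish. Then $\mu=0$, the variances $s_2,s_3$ are constant, and $s_1=7+6\cos\theta$ for $q_1\ge-1$. The choice $K_c=\operatorname{diag}(5,\,200-s_2,\,200-s_3)$ realizes the gain above and satisfies Assumption 4.

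Now $d=F$, so the curve solves (7). It is the only solution with $x(0)=0$, because the equation is smooth and explicit. Since $e_1\to\infty$, Assumption 5(ii) cannot be dropped.

### 5.3 Discussion

The examples correspond to the two steps of [1] mentioned in the introduction. In the first, no compact set contains the trajectory. In the second, $\rho$ supplies an average power of about $15t$, while the damping removes only about $3t$. Some restriction beyond Assumptions 1–4 is therefore unavoidable for general kernels. The factor $2$ in Assumption 5(ii) is not claimed to be optimal.

## Conclusion

Ultimate boundedness under CTC-GPR follows from an elementary bound on the model error and from the energy and momentum balances, joined by a weight that decays with the position error. For the squared exponential covariance function, this proves the theorem of [1] under its original assumptions, for all admissible gains and all initial errors. For general covariance functions, where the printed statement fails, the same argument proves it under Assumption 5.

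## A Proof of Remark 1

*Case (c).* Let $S$ be the given compact set together with the training inputs. Assumption 2 and the continuity of the kernels give (i). Since $e$ is bounded on $S$ and $|\rho|\le w\omega\|e\|$, (ii) holds with $a=0$.

*Case (b).* Part (i) is assumed. If $2k_Cw\omega<k_{d1}k_{p1}$, take $a=w\omega$ and $b=0$.

If the kernels are stationary and vanish at infinity, (2) shows that $s_i(z)$ tends to the prior variance as $|z|\to\infty$. Given $\nu>0$, choose $L$ such that $|s_i(z)-s_i(z^*)|\le\nu$ for $|z|,|z^*|\ge L$ and all $i$. If $|q_i|\ge L$, the integrand in (4) exceeds $\nu$ in modulus only on $[-L,L]$. Otherwise the interval of integration has length at most $L+\bar q_d$. In both cases the integral has modulus at most $\nu|e_i|+\omega(2L+\bar q_d)$. Thus

$$|\rho|\le w\nu\|e\|+\sqrt n\,w\omega(2L+\bar q_d),$$

and a small $\nu$ gives (ii).

*Case (a).* We use a standard consequence of analyticity [12], see also [13, Theorem 1]. For a squared exponential kernel, restriction from the whole space to a set with nonempty interior is an isometric isomorphism between the two RKHSs. Unequal length scales reduce to this case by rescaling the coordinates.

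By Assumption 2, the restriction of $\tilde\tau_j$ to any closed ball about $0$ of radius at least $1$ extends to an element of the RKHS on $\mathbb R^{3n}$. These extensions agree on the unit ball, so they coincide, and hence they equal $\tilde\tau_j$. Case (b) now applies. ∎
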